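# Random Forests with Many Weak Inputs: Optimal and Non-Monotone Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random forest classifiers when the information about the label is spread thinly over $d$ inputs. Breiman observed that forests can approach the Bayes error on such data, but existing guarantees require a sample size $n$ exponential in $d$. We determine the limiting test error in a two-class model with binary inputs, for trees with CART splits and leaves of bounded size. When $n$ is proportional to $d$, the forest attains the minimax error, including the constant. In contrast, every decision tree with $e^{o(d)}$ leaves is asymptotically no better than guessing. When two or more inputs compete at each split, the learning curve has a later phase in which more data increases the error.

## 1 Introduction

A random forest averages many deep, randomized decision trees. In the paper that introduced the method, Breiman tested it on 1000 weak binary inputs, independent given the class, with 1000 training examples [Bre01, Section 9]. Individual trees misclassified most test points, yet the forest reached an error of about 3% against a Bayes error of 1%. Can a forest provably learn from a sample of size comparable to the dimension when no small set of inputs is informative? And how does greedy splitting affect what it learns?

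We answer both questions for a symmetric two-class version of this problem. The label $Y$ is uniform on $\{\pm1\}$. The coordinates of $X\in\{\pm1\}^d$ are independent given $Y$, with
$$
\mathbb E[X_j\mid Y]=\theta_jY. \tag{1}
$$
The inputs are individually weak and jointly informative: for constants $K,\tau>0$, as $d\to\infty$,
$$
\max_j|\theta_j|\le K/\sqrt d,\qquad \sum_j\theta_j^2\to\tau^2. \tag{2}
$$
The *test error* of a classifier is $R(f)\triangleq\mathbb P[f(X)\ne Y]$. The Bayes rule is $\operatorname{sign}\sum_j\operatorname{arctanh}(\theta_j)x_j$, and its error tends to $\Phi(-\tau)$ by the central limit theorem. The training set has $n/2$ independent observations from each class.

Two lines of work bound the error of forests. The first treats *data-independent partitions*, where averaging can improve the exponent of a nonparametric rate [AG14, MGS20]. The second treats *CART splits* in fixed dimension [SBV15], or under sparsity, bounded $\ell_1$ norm, or sufficient impurity decrease [SZ20, CVFL22, KT24]. The high-dimensional guarantees rest on the accuracy of individual trees. Under (2), any accurate tree has $e^{\Omega(d)}$ leaves (Theorem 3), so such arguments cannot explain Breiman's experiment.

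### 1.1 Contributions

**A linear approximation of the forest.** The forest score is asymptotically an explicit linear function, of size only $(\log n)/d$ (Theorem 1). It is a poor estimate of the regression function, but its sign can be optimal. The same observations may choose the splits and label the leaves, and every tree may use the whole sample.

**Minimax error and an exponential separation.** When $n/d\to\lambda$, the test error converges to $\Phi(-\tau^2/\sqrt{\tau^2+1/\lambda})$, which no method improves uniformly over the model (Theorem 2). A single tree needs exponentially many observations to beat guessing by a constant (Theorem 3). To our knowledge, this is the first such separation for a forest of deep CART trees.

**A phase in which more data hurts.** We find the limiting error at $n=d^{\alpha+o(1)}$ for every $\alpha>1$. With two or more candidates per split and a continuous spread of input strengths, it is strictly increasing in $\alpha$ (Theorem 4).

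### 1.2 Background on Random Forests

A tree has two parameters: the number $q$ of candidates per split (`mtry`) and the node size $m\ge1$. It receives a random set $I\subseteq[n]$ of observations. We assume that $I$ is independent of the data, has a permutation-invariant law, and satisfies
$$
\mathbb P\big[\,\big||I|-s\big|>u\,\big]\le2e^{-2u^2/n}\quad\text{for all }u>0
$$
for some $s\in[n/2,n]$. This covers the whole sample, subsamples of size $s$, and the distinct points of a bootstrap sample.

A node $B\subseteq I$ is a leaf if $|B|\le m$ or all its input vectors coincide. Otherwise a *round* draws $q$ distinct coordinates uniformly at random. For a candidate $j$, put
$$
N=|B|,\quad S=\sum_{i\in B}Y_i,\quad W=\sum_{i\in B}X_{ij},\quad Z=\sum_{i\in B}Y_iX_{ij}.
$$
Among the candidates that are not constant on $B$, the tree splits on the one maximizing
$$
\mathsf G\triangleq\frac{(Z-SW/N)^2}{N-W^2/N}, \tag{3}
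$$
which is proportional to the decrease in Gini impurity. Ties go to the earliest draw. If all candidates are constant, the node passes unchanged to another round.

The output $T(x)$ is the mean label in the leaf containing $x$. Stopping at pure nodes would give the same output. The forest score $F$ averages at least $d^2$ independently randomized trees, and $\hat f^{\mathsf{RF}}\triangleq\operatorname{sign}F$.

**Remark 1 (Scope).** Call $(q,m)$ *admissible* if $q=1$ or $m\ge m_0(q)$, where $m_0(q)$ is a constant defined in Section 2.1. Our error formulas hold for all admissible pairs. The case $q=m=1$ includes Breiman's Forest-RI with one candidate, bootstrap sampling, fully grown trees, and majority voting. Indeed, with probability tending to one, all input vectors are distinct and every leaf holds a single observation, so multiplicities do not matter.

**Notations.** Limits are taken as $d\to\infty$ with $q,m,K,\tau$ fixed. All statements about the forest assume (1), (2), and
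$$
\liminf n/d>0,\qquad \log n\le d^{1/300}.
$$
The last exponent is not optimized. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ depend only on the fixed parameters and a lower bound on $n/d$. We write $\Phi$ for the standard normal distribution function, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $a\wedge b$ for $\min\{a,b\}$.

## 2 Linear Approximation of the Forest Score

A weak input changes the mean label of a large node by $O(d^{-1/2})$. To affect the prediction, this change must survive all later splits, including those chosen by overfitting. We first show that it does, and then add up the effects of the inputs.

### 2.1 Propagation through Noise Splits

Call $(N,S)$ the *state* of a node. Follow the branch of a test point from this node, and suppose that every candidate is a fresh coordinate whose training and test values are independent fair signs. The states then form a Markov chain, the *noise chain*, which stops when $N\le m$. Let $V(N,S)$ be the expected final value of $S/N$. Fix $\eta\triangleq1/100$ and define the window of states
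$$
\mathcal W(t)\triangleq\{(N,S):|N-t|+|S|\le t^{1/2+\eta}\}.
$$

**Proposition 1.** *There is a function $v$ on $[1,\infty)$, depending on $q$ and $m$, with $v(2t)=v(t)$ and*
$$
\sup_{\mathcal W(t)}\Big|V(N,S)-v(t)\frac St\Big|\le Ct^{-0.59},\qquad |v(t)-1|\le Cm^{-0.15}.
$$
*Here $C$ depends only on $q$. If $q=1$, then $v\equiv1$.*

Choose $m_0(q)$ so that $v\ge1/2$ whenever $m\ge m_0(q)$.

The proof, in Appendix B.1, compares a block of rounds with a Gaussian recursion. The comparison is made at the level of densities, because $V$ has no smoothness known in advance. A local Gaussian approximation is also used to extract a weak classification signal in the analysis of nearest neighbors in [YZ25].

### 2.2 The Weights of the Inputs

Let $\hat\theta_j\triangleq n^{-1}\sum_iY_iX_{ij}$, and let $H_d$ be the empirical distribution function of the numbers $\sqrt d|\theta_j|$. Some results use the condition
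$$
H_d\to H\ \text{ pointwise, for a continuous distribution function }H. \tag{4}
$$
For independent standard normal variables $g_1,\dots,g_q$, define
$$
\kappa_q\triangleq\mathbb E\max_{k\le q}g_k^2,\qquad 
w_j\triangleq\kappa_q\log_2d+qH_d(\sqrt d|\theta_j|)^{q-1}\log_2(n/d).
$$

**Theorem 1.** *Suppose that $q=1$, or $\log n/\log d\to1$, or (4) holds. For every $m\ge1$ and an independent test point $X$,*
$$
F(X)=\frac{v(s)}d\sum_{j=1}^dw_j\hat\theta_jX_j+o_{\mathbb P}\Big(\frac{\log n}d\Big).
$$

The two terms of $w_j$ come from different parts of a tree. In the last $\log_2d$ levels, nodes are too small to distinguish the strengths of the inputs. Noise decides the splits, and all inputs receive the same weight. In the first $\log_2(n/d)$ levels, CART finds the strongest candidate, so an input is weighted according to its rank.

The proof, in Appendices B.2–B.4, applies the Hoeffding decomposition to the *columns* of the data matrix. A branch inspects only $O(\log n)$ of the $d$ columns, which suppresses interactions between them.

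## 3 Optimal and Non-Monotone Rates

We apply Theorem 1 in two ranges of the sample size. Complete proofs are in Appendix C.

### 3.1 Minimax Error from a Linear Number of Observations

**Theorem 2.** *Let $(q,m)$ be admissible and $n/d\to\lambda\in(0,\infty]$. If $q\ge2$ and $\lambda=\infty$, assume also that $\log n/\log d\to1$. Then*
$$
\mathbb E R(\hat f^{\mathsf{RF}})\to\mathcal R(\lambda)\triangleq\Phi\Big(-\frac{\tau^2}{\sqrt{\tau^2+1/\lambda}}\Big).
$$
*Conversely, let $n/d\to\lambda\in[0,\infty)$, with $\mathcal R(0)\triangleq1/2$. For every $\epsilon>0$ there is a $K$ such that every sequence of learning rules $\hat f$ has $\liminf\mathbb ER(\hat f)\ge\mathcal R(\lambda)-\epsilon$ along some sequence satisfying (2).*

**Proof Sketch.** The weights $w_j$ are asymptotically equal, so the forest agrees with $\operatorname{sign}\sum_j\hat\theta_jx_j$. The central limit theorem gives its error. The converse uses the van Trees inequality with a nearly Gaussian prior.

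For large $\lambda$, the excess error $\mathcal R(\lambda)-\Phi(-\tau)$ has order $1/\lambda$, the parametric rate $d/n$. Single trees behave very differently.

**Theorem 3.** *If $d\ge4K^2$, every decision tree $f$ with coordinate splits and at most $\mathcal L$ leaves satisfies*
$$
R(f)\ge\frac12-K\sqrt{\frac{\log\mathcal L}d}.
$$

A tree with nonempty leaves has $\mathcal L\le n$, however it is trained. Thus reaching any fixed error in $(\Phi(-\tau),1/2)$ takes $O(d)$ observations for the forest and $e^{\Omega(d)}$ for one tree.

**Remark 2 (Balanced classes).** An i.i.d. sample can be balanced by discarding $O_{\mathbb P}(\sqrt n)$ observations. This step matters. For $q=1$ and $\theta=0$, the expected score given the labels equals their mean. An imbalance of order $n^{-1/2}$ is much larger than $(\log n)/d$ when $n$ is proportional to $d$.

### 3.2 Increasing Error at Larger Sample Sizes

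Under (4), let $\Theta\sim H$, so that $\mathbb E\Theta^2=\tau^2$. Put
$$
Q\triangleq qH(\Theta)^{q-1},\qquad a_q\triangleq\frac{\mathbb E[\Theta^2Q]}{\tau^2},\qquad \rho_q^2\triangleq\frac{\mathbb E[\Theta^2Q^2]}{\tau^2}-a_q^2.
$$

**Theorem 4.** *Let $(q,m)$ be admissible, assume (4), and let $\log n/\log d\to\alpha\in(1,\infty]$. Then*
$$
\mathbb ER(\hat f^{\mathsf{RF}})\to\Phi\Big(-\frac{\tau}{\sqrt{1+\Delta^2}}\Big),\qquad 
\Delta\triangleq\frac{(\alpha-1)\rho_q}{\kappa_q+(\alpha-1)a_q},
$$
*where $\Delta=\rho_q/a_q$ at $\alpha=\infty$. For $q=1$, the limit is the Bayes error. For $q\ge2$, it exceeds the Bayes error and is strictly increasing in $\alpha$. For each $\alpha>1$, it tends to $1/2$ as $q\to\infty$.*

**Proof Sketch.** More data adds levels at which CART identifies the strongest candidate. These levels overweight the strong inputs and turn the separating hyperplane away from the Bayes hyperplane. The quantity $\Delta$ is the tangent of the limiting angle between them.

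**Remark 3 (An example).** If $\Theta$ is uniform on $[0,\sqrt3\tau]$, then at $\alpha=\infty$ we have $1+\Delta^2=(q+2)^2/(6q+3)$. Take $\tau=2$ and $q=10$. The limiting error equals the Bayes error, about 2.3%, at $n\approx d\log d$. It then rises to about 9.3% at superpolynomial sample sizes.

## 4 Conclusions and Discussions

With many weak inputs, a forest can attain the minimax error while each of its trees is nearly useless. Splits decided by noise weight the inputs correctly, whereas splits that find the strongest candidate introduce a bias.

Some cases are not covered. For $q\ge2$ and $m<m_0(q)$, Theorem 1 holds, but we have not proved that $v$ is positive, so we do not claim the error formulas there. We also do not treat bootstrap multiplicities outside $q=m=1$, growing $q$, or the multiple classes and unequal input frequencies of Breiman's original simulation.

## Appendix A. Additional Related Works

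**Lower bounds.** Trees suffer from the curse of dimensionality on additive models [TAY22], and greedy trees and their ensembles can need exponentially many observations for sparse Boolean targets [TKB24]. Those results concern squared loss. A score that shrinks to zero fails under that loss even when its sign is correct.

**Feature randomization.** Its regularizing effect is studied in [MZ20], and risk expansions for sparse models are given in [MFL24]. Weights determined by rank appear for randomized forward selection in linear regression [CKTY25], and the second term of $w_j$ has the same origin. Our setting also requires controlling the levels where selection is driven by noise.

**Hoeffding decompositions.** Decomposing a forest over its observations is the standard route to asymptotic normality when the subsampling fraction vanishes [MH16, WA18]. We use the corresponding argument over inputs.

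## Appendix B. Proofs for Section 2

Fix the training labels. A *column* consists of the training values of one input together with its *test bit* $x_j$. From now on we absorb the test bit into $W$ and $Z$. With $\xi_i\triangleq Y_iX_{ij}x_j$, set
$$
Z=\sum_{i\in B}\xi_i,\qquad W=\sum_{i\in B}Y_i\xi_i.
$$
This leaves (3) unchanged. After a split, the test point moves to the state $(N+W,S+Z)/2$. We use two symmetries.

- **Bit symmetry.** Selection does not depend on the candidates' test bits. Flipping one bit negates that candidate's $(W,Z)$.
- **Reflection.** Negating all labels, training inputs, and test bits negates the output. If test bits are fair, this operation preserves the law of the experiment, up to exchanging the two classes. Hence $V$ is odd in $S$. For a balanced training set, the output and all label sums have mean zero.

### B.1 Proof of Proposition 1

Constants in this proof depend only on $q$.

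**Step 1: a preliminary bound.** Averaged over the test bit, a split changes $S/N$ by
$$
\frac12\Big(\frac{S+Z}{N+W}+\frac{S-Z}{N-W}\Big)-\frac SN=-\frac{W(Z-SW/N)}{N^2-W^2}.
$$
Each candidate has $\mathbb EW^2=\mathbb EZ^2=N$. The probability that some candidate has $|W|>N/2$ is at most $4q/N$. So the expected change in one round is $O(1/N)$.

Before the chain stops, each round at least halves $N$ with probability at least $1/4$. When this happens, the nondecreasing quantity $(1/N)\wedge(2/m)$ grows by at least $1/N$. The expected sum of $1/N$ over all rounds is therefore at most $8/m$, and
$$
|V(N,S)-S/N|\lesssim1/m. \tag{5}
$$
Let $t_1\triangleq\max\{t_0,(8m)^{3/2}\}$, where $t_0$ is a large constant. We will construct numbers $v_t$ such that
$$
\sup_{\mathcal W(t)}|V-v_tS/t|\lesssim t^{-0.6}. \tag{6}
$$
For $t<t_1$, this holds with $v_t=1$ by (5).

**Step 2: Gaussian coupling.** Consider a state $\sigma\in\mathcal W(t)$ with $t\ge4m$ large. By Hoeffding's inequality, except with probability $Ce^{-ct^\eta}$, all candidates satisfy $|W|+|Z|\le t^{(1+\eta)/2}$. In that case the round is a split, and the next state lies in $\mathcal W(t/2)$.

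Let $[y]$ denote the nearest point to $y$ in the lattice $\{(N,S)\in\mathbb Z^2:N\equiv S\bmod2\}$. For one candidate, the numbers of positive and negative observations that agree with the test bit are independent, with laws $\mathrm{Bin}(N_\pm,1/2)$. Here $N_\pm=t/2+O(t^{1/2+\eta})$.

By the de Moivre–Laplace local limit theorem, $\mathrm{Bin}(a,1/2)$ is within total variation $O(a^{-1/2})$ of $\mathcal N(a/2,a/4)$ rounded to the nearest integer. Replacing both variances by $t/8$ costs $O(t^{-1/2+\eta})$. Up to this error, the $q$ candidate children are therefore
$$
[\sigma/2+\sqrt t\,G_k/2],\qquad G_1,\dots,G_q\ \text{i.i.d. }\mathcal N(0,I_2).
$$
When all $|G_k|\le t^\eta$, formula (3) gives $\sqrt{\mathsf G_k}=|G_{k,2}|+O(t^{-1/2+2\eta})$. Two of the numbers $|G_{k,2}|$ are this close with probability $O(t^{-1/2+2\eta})$. Thus the next state is within total variation $O(t^{-1/2+2\eta})$ of
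$$
[\sigma/2+\sqrt t\,\Gamma/2].
$$
The coordinates of $\Gamma$ are independent. The first is standard normal, and the second has density $q\Phi'(y)(2\Phi(|y|)-1)^{q-1}$. The density of $\Gamma$ has an integrable gradient. Consequently, moving $\sigma$ by $O(1)$ in the last display costs only $O(t^{-1/2})$.

Now take $t\ge t_1$, and choose $k$ with $u\triangleq t2^{-k}\in(t^{2/3}/2,t^{2/3}]$. Let $\sigma_i$ be the noise chain started from $\sigma$. With independent copies $\Gamma_i$ of $\Gamma$, set
$$
y_0=\sigma,\qquad y_{i+1}=y_i/2+\sqrt{t2^{-i}}\,\Gamma_i/2.
$$
Couple the rounds successively so as to maintain $\sigma_i=[y_i]$. Summing the errors gives
$$
\mathbb P\big[\sigma_k\ne[y_k]\big]\lesssim u^{-1/2+2\eta},\qquad \mathbb P[\sigma_k\notin\mathcal W(u)]\lesssim t^{-1}. \tag{7}
$$

**Step 3: Taylor expansion.** We have $y_k=(u,0)+\sqrt u(z+\Xi)$, where
$$
z=\frac{\sqrt u}t(N-t,S),\qquad |z|\le t^{-1/6+\eta},\qquad \Xi=\sum_{i=1}^k2^{-i/2}\Gamma_{k-i}.
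$$
Define $A(u)\triangleq\sup_{\mathcal W(u)}|V|$ and
$$
\Psi(z)\triangleq\mathbb E\,(V\mathbf 1_{\mathcal W(u)})\big([(u,0)+\sqrt u(z+\Xi)]\big).
$$
The first two summands of $\Xi$ each have a density with integrable gradient. Differentiating the convolution shows that the first and second derivatives of $\Psi$ are $O(A(u))$. Since $\Psi$ is odd in its second argument, $\Psi(0)=\partial_1\Psi(0)=0$.

Set $v_t\triangleq\sqrt u\,\partial_2\Psi(0)$. From $V(\sigma)=\mathbb EV(\sigma_k)$, (7), and Taylor's formula,
$$
|V(\sigma)-v_tS/t|\lesssim A(u)t^{-1/3+2\eta}+t^{-1},\qquad |v_t|\lesssim\sqrt uA(u). \tag{8}
$$
In particular, $A(t)\lesssim A(u)t^{-1/6+\eta}+t^{-1}$. For $\bar A(t)\triangleq t^{1/2-4\eta}A(t)$ and $t_0$ large, this yields
$$
\bar A(t)\le Ct^{-\eta/3}\bar A(u)+1\le\bar A(u)/2+1.
$$
Step 1 bounds $\bar A$ on $[1,t_1)$ uniformly in $m$. By induction, $\bar A\lesssim1$ everywhere. The error in (8) is then $O(t^{-2/3+14\eta/3})$, which proves (6).

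**Step 4: convergence of the slope.** For $t\ge t_1$, take a state with $|N-t|\le2$ and $\sqrt t/2\le S\le\sqrt t$. Apply (6) before and after one round. By bit symmetry, the next label sum has mean $S/2$, up to the exponentially unlikely event that no split occurs. Leaving the window contributes $O(t^{-1})$, since $|v_{t/2}|\lesssim\sqrt t$. Hence
$$
|v_t-v_{t/2}|\lesssim t^{-0.1}.
$$
The limit $v(t)\triangleq\lim_iv_{2^it}$ therefore exists and is invariant under doubling. It satisfies $|v(t)-v_t|\lesssim t^{-0.1}$ and $|v(t)-1|\lesssim t_1^{-0.1}$. Together with (6), these give both bounds.

If $q=1$, the leaf is a uniformly random subset of the node, given its size. Thus $V=S/N$ and $v\equiv1$. ∎

### B.2 Branches with Weak Signal

An *ideal branch* starts from $I$ and receives $q$ fresh independent columns in each round. Each column follows (1) with its own parameter in $[-K/\sqrt d,K/\sqrt d]$ and has a fair test bit. The branch stops when $N\le m$, and $T$ is its output. All bounds below are uniform in the parameters.

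Let $\sigma_\ell=(N_\ell,S_\ell)$ be the state before round $\ell\ge0$, frozen after stopping. Let $B_\ell$ be the current node if $N_\ell>m$, and the empty set otherwise. Let $\mathcal F_\ell$ be generated by $I$ and the columns of earlier rounds. Write
$$
n_\ell\triangleq s2^{-\ell},\qquad \bar n_\ell\triangleq n_\ell\wedge d,\qquad \mu_\ell\triangleq S_\ell/n_\ell,\qquad v\triangleq v(s).
$$
A fresh column separates two given observations with probability at least $1/3$. By bit symmetry,
$$
\mathbb P[i\in B_{\ell+1}\mid\mathcal F_\ell]\le\tfrac56\mathbf 1\{i\in B_\ell\}. \tag{9}
$$
Call a quantity *negligible* if it is $O(\exp(-cd^{1/250}))$. It remains negligible after multiplication by a fixed power of $n$.

**Lemma 1.** *Let $E_\ell$ be the event that all rounds before $\ell$ are splits and that $|N_k-n_k|+|S_k|\le n_k\bar n_k^{-1/2+\eta}$ for all $k\le\ell$. If $n_\ell\ge1$, then*
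$$
\mathbb P[E_\ell^c]\lesssim e^{-c\bar n_\ell^\eta},\qquad \|N_\ell\|_4\lesssim n_\ell,\qquad \|\mu_\ell\|_2\lesssim\bar n_\ell^{-0.49}.
$$

*Proof.* For the first claim, we may assume that $n_\ell$ exceeds a large constant. Put $\delta_k=(|N_k-n_k|+|S_k|)/n_k$. The assumption on $I$ and Hoeffding's inequality for sampling without replacement give $\delta_0\lesssim\bar n_0^{(\eta-1)/2}$, except with probability $Ce^{-c\bar n_0^\eta}$.

Given the past and its test bit, a candidate's $W$ and $Z$ have means of size at most $KN_k/\sqrt d$. So on $E_k$, except with conditional probability $Ce^{-c\bar n_k^\eta}$, all candidates satisfy $|W|+|Z|\lesssim n_k\bar n_k^{(\eta-1)/2}$. The round is then a split, and
$$
\delta_{k+1}\le\delta_k+C\bar n_k^{(\eta-1)/2}.
$$
The increments up to level $k$ sum to $O(d^{(\eta-1)/2}\log n+n_k^{(\eta-1)/2})$, which is at most $\bar n_k^{-1/2+\eta}$. Induction and a union bound prove the first claim.

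Node sizes do not increase, so $\mathbb P[N_\ell>2n_k]\le\mathbb P[E_k^c]$ for $k\le\ell$. Summing over these dyadic thresholds gives the fourth-moment bound. The last claim follows by using $|\mu_\ell|\le N_\ell/n_\ell$ on $E_\ell^c$. ∎

**Lemma 2.** *If $n_\ell\ge1$, then $\|\mathbb E[T\mid\mathcal F_\ell]-v\mu_\ell\|_2\lesssim\bar n_\ell^{-0.53}$.*

*Proof.* First let $n_\ell\le d^{0.9}$. Let $P_k$ be the transition kernel of round $k$, and $P$ that of the noise chain. Since $PV=V$ and $V(\sigma_k)\to T$ boundedly,
$$
\mathbb E[T\mid\mathcal F_\ell]-V(\sigma_\ell)=\sum_{k\ge\ell}\mathbb E[(P_k-P)V(\sigma_k)\mid\mathcal F_\ell].
$$
On a node of size $N$, the vector $\xi$ of a column with parameter $\theta$ is an equal mixture of product laws with means $\pm\theta$. Its $\chi^2$-divergence from the uniform law is
$$
\tfrac12\big((1+\theta^2)^N+(1-\theta^2)^N\big)-1\le\cosh(N\theta^2)-1.
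$$
Thus $P_k$ and $P$ differ by $O(|B_k|/d)$ in total variation.

By (9) and Lemma 1, the terms with $n_k\le d^{0.4}$ have total $L^2$ norm $O(d^{-0.6})$. For each remaining term, up to negligible probability, both kernels lead into $\mathcal W(n_k/2)$. There $|V|\lesssim n_k^{-0.49}$ by Proposition 1. These terms therefore sum to $O(n_\ell^{0.51}/d)$.

Both errors are $O(n_\ell^{-0.59})$. Applying Proposition 1 on $E_\ell$ and Lemma 1 on its complement gives
$$
\|\mathbb E[T\mid\mathcal F_\ell]-v\mu_\ell\|_2\lesssim n_\ell^{-0.59}.
$$

If $n_\ell>d^{0.9}$, apply this bound at the first level $k$ with $n_k\le d^{0.9}$, where it is $O(d^{-0.53})$. Then condition on $\mathcal F_\ell$. A split in round $i$ changes $\mu$ by $Z/n_i$, which has conditional mean zero by bit symmetry. Since $\mathbb P[E_k^c]$ is negligible, so is $\|\mathbb E[\mu_k\mid\mathcal F_\ell]-\mu_\ell\|_2$. ∎

Let $\chi_k$ indicate that candidate $k$ is selected in round $\ell$, and let $Z_k$ be its statistic. For $t=n_\ell\ge2$, the two lemmas give
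$$
\Big\|\mathbb E[T\mid\mathcal F_{\ell+1}]-v\mu_\ell-\frac vt\sum_{k=1}^q\chi_kZ_k\Big\|_2\lesssim(t\wedge d)^{-0.53}. \tag{10}
$$

### B.3 The Effect of One Column

For a function of independent variables, write $f=\sum_Af_A$ for its orthogonal Hoeffding decomposition.

**Lemma 3.** *Let $\omega$ be independent of these variables, and suppose that $f_\omega$ depends only on the variables indexed by $B_\omega$. Then*
$$
\|(\mathbb E_\omega f_\omega)_A\|_2^2\le\mathbb P[A\subseteq B_\omega]\;\mathbb E_\omega\|(f_\omega)_A\|_2^2.
$$

*Proof.* The component $(f_\omega)_A$ vanishes unless $A\subseteq B_\omega$. Apply Cauchy–Schwarz in $\omega$. ∎

Let $D\triangleq\lceil20\log n\rceil$, and let $C_j$ be column $j$ with a fair test bit. Consider an ideal branch in which candidate $k$ of round $\ell<D$ is $C_j$. Draw the other parameters in the first $D$ rounds independently and uniformly from $\theta_1,\dots,\theta_d$, and set all later parameters to zero. Define $h_{\ell,k}^{(j)}\triangleq\mathbb E[T\mid C_j]$.

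**Lemma 4.** *Under the hypotheses of Theorem 1, uniformly in $j$,*
$$
\Big\|\sum_{\ell<D}\sum_{k\le q}h^{(j)}_{\ell,k}-vw_j\hat\theta_jx_j\Big\|_2=o\Big(\frac{\log n}{\sqrt d}\Big).
$$

*Proof.* Fix $\ell,k$, and write $h=h_{\ell,k}^{(j)}$ and $t=n_\ell$. Given $x_j$, the variables $\xi_i=Y_iX_{ij}x_j$ are i.i.d. with mean $\vartheta=\theta_jx_j$. Their average is $\bar\xi=\hat\theta_jx_j$, and $\|\bar\xi\|_2\lesssim d^{-1/2}$.

Let $\omega$ contain $I$, the other parameters, and the other columns through round $\ell$. Write $\mathbb E[T\mid\mathcal F_{\ell+1}]=\psi_\omega(\xi)$, so that $h=\mathbb E_\omega\psi_\omega$. The function $\psi_\omega$ depends only on $(\xi_i)_{i\in B_\ell}$, and its form does not depend on $\theta_j$. A subscript $0$ means that $\xi$ is uniform.

Fix a large constant $L$. We write $\epsilon(L)$ for quantities that tend to zero as $L\to\infty$.

*Nodes with $t\le d/L$.* Expand $h=\sum_ph^{=p}$ by degree in the monomials $\xi^A=\prod_{i\in A}\xi_i$. Reflection gives $h^{=0}=0$. Reflection and exchangeability within classes make all linear coefficients equal. Thus
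$$
h^{=1}=b\bar\xi,\qquad b=\mathbb E_0[\psi_\omega Z_k].
$$
Given $\sigma_\ell$, the node is a uniform subset of each class, so $\mathbb P[A\subseteq B_\ell\mid\sigma_\ell]\le(2|B_\ell|/n)^{|A|}$. Under mean $\vartheta$, the Gram matrix of the degree-$p$ monomials has entries $\vartheta^{|A\triangle A'|}$. Its operator norm is at most its row sum,
$$
\sum_i\binom pi\binom{n-p}i\vartheta^{2i}\le(1+n\vartheta^2)^p.
$$
Apply Lemma 3 under the uniform law, followed by this Gram bound. For each value of the state and each $p\ge1$, we obtain
$$
\big\|\mathbb E_\omega[\psi_\omega^{=p}\mid\sigma_\ell]\big\|_{L^2(C_j)}\le(C_1|B_\ell|/d)^{p/2}\,\nu,\qquad \nu^2\triangleq\mathbb E_\omega[\operatorname{Var}_0\psi_\omega\mid\sigma_\ell]\le1. \tag{11}
$$
For large $L$, the event $N_\ell>d/(4C_1)$ has negligible probability by Lemma 1 and monotonicity of node sizes. We may discard it, since $|\psi_\omega|\le1$ and $|\psi_\omega^{=1}|\le\sqrt n$. On its complement, (11) is geometrically summable in $p$.

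If $t<L$, we get $\|h\|_2\lesssim d^{-1/2}\mathbb E|B_\ell|$, up to a negligible term. By (9) and Lemma 1, all these levels together contribute $O(Ld^{-1/2})$.

If $L\le t\le d/L$, then (10) with $\theta_j=0$ gives $\|\nu\|_2\lesssim t^{-1/2}$, because $\mu_\ell$ does not depend on $\xi$. Sum (11) over $p\ge2$ and average over the state:
$$
\|h-b\bar\xi\|_2\lesssim\frac{\|N_\ell\|_2\,t^{-1/2}}d\lesssim(Ld)^{-1/2}.
$$
To compute $b$, pair the expression in (10) with $Z_k$. Bit symmetry removes the term containing $\mu_\ell$ and the terms of the other candidates. Hence
$$
b=v\,\mathbb E_0[\chi_kZ_k^2/t]+O(t^{-0.03}).
$$
Along any sequence with $t\to\infty$ and $t/d\to0$, Lemma 1 and the central limit theorem show that $(Z_1,\dots,Z_q)/\sqrt t$ converges in law to $(g_1,\dots,g_q)$. Each $W_i/\sqrt t$ is tight, so $\mathsf G_i=Z_i^2/t+o_{\mathbb P}(1)$. Since $\mathbb E_0Z_k^4\lesssim t^2$, the last expectation tends to $\kappa_q/q$. Therefore, throughout $L\le t\le d/L$,
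$$
\|h-v(\kappa_q/q)\bar\xi\|_2\le(\epsilon(L)+o(1))d^{-1/2}. \tag{12}
$$

*Nodes with $t>d/L$.* Condition (10) on $C_j$. The variable $\mu_\ell$ is centered and independent of $C_j$, and the other candidates again vanish by bit symmetry. Lemma 1 gives $\|Z_k/t-\vartheta\|_2\lesssim t^{-1/2}+o(d^{-1/2})$. Hence
$$
\big\|h-v\vartheta\,\mathbb E[\chi_k\mid C_j]\big\|_2\lesssim t^{-1/2}+o(d^{-1/2}). \tag{13}
$$
The $O(\log L)$ levels with $d/L<t<Ld$ thus contribute $O_L(d^{-1/2})$ in total.

For $t\ge Ld$, a candidate with signed parameter $\vartheta'$ has $Z=N\vartheta'+O_{\mathbb P}(\sqrt t)$ and $W=S\vartheta'+O_{\mathbb P}(\sqrt t)$. By Lemma 1,
$$
\sqrt{d\,\mathsf G/t}=\sqrt d|\vartheta'|+O_{\mathbb P}(L^{-1/2})+o_{\mathbb P}(1).
$$
Under (4), $H$ is uniformly continuous and $H_d\to H$ uniformly. So the candidate with the largest absolute parameter is unique and is selected, except with probability $\epsilon(L)+o(1)$. For $q=1$, this holds without (4). Since $\|\bar\xi-\vartheta\|_2\le t^{-1/2}$, (13) gives
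$$
\|h-vH_d(\sqrt d|\theta_j|)^{q-1}\bar\xi\|_2\le(\epsilon(L)+o(1))d^{-1/2}. \tag{14}
$$
If instead $\log n/\log d\to1$, there are $o(\log n)$ such levels, and the bound $\|h\|_2\lesssim d^{-1/2}$ from (13) suffices.

Estimate (12) covers $\log_2d+O(\log L)$ levels, and (14) covers $\log_2(n/d)+O(\log L)$ levels. Sum over levels and candidates, let $d\to\infty$, and then let $L\to\infty$. ∎

### B.4 Proof of Theorem 1

**Step 1: a uniform test point.** Given $Y=y$, the test point has density $\prod_j(1+y\theta_jx_j)$ with respect to the uniform law. The second moment of this density is at most $e^{K^2}$. By Cauchy–Schwarz, it suffices to prove the theorem for a uniform test point $x$. The columns $C_1,\dots,C_d$ are then independent.

Because there are at least $d^2$ trees, replacing $F$ by its expectation $F_\infty$ over the tree randomness costs at most $1/d$ in $L^2$.

**Step 2: reduction to ideal branches.** Let $J$ be the sequence of $r\triangleq qD$ coordinates drawn in the first $D$ rounds along the branch of $x$, continuing the draws after the branch stops. Modify the branch by supplying fresh noise columns after these rounds. Let $T_J$ be its output, averaged over $I$ and the added columns. Then $T_J$ depends only on the columns in $J$. Also $|T_J|\le1$, and $\mathbb ET_J=0$ for each $J$ by reflection.

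Except with probability $n^2e^{-cd}$, all pairs of training vectors differ in at least $d/3$ coordinates. On this event, each round before stopping is a split with probability at least $1/3$. A split uses a coordinate on which the branch has not yet split, so its test bit is still fair. As in (9), the branch stops within $D$ rounds except with probability $n(5/6)^D\le n^{-2}$. Consequently,
$$
\|F_\infty-\mathbb E_JT_J\|_1=o(1/d).
$$

The sequence $J$ has a repetition with probability at most $r^2/d$. Conditionally on this event, each coordinate occurs in $J$ with probability at most $r/d$. By Lemma 3, sequences with repetitions contribute at most $(r^2/d)\sqrt{r/d}=o(1/d)$ in $L^2$. Up to a factor $1+o(1)$, it remains to study
$$
\tilde F\triangleq\mathbb E_JT_J,\qquad J\text{ uniform over sequences of distinct coordinates}.
$$
Each such sequence defines an ideal branch.

**Step 3: interactions between columns.** Fix $J$ and two of its coordinates $j,j'$. Suppose that $j'$ occurs in round $\ell$ and $j$ occurs no later. We claim that
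$$
\|(T_J)_{\{j,j'\}}\|_2^2\lesssim d^{-1/8}. \tag{15}
$$
If $n_\ell\ge\sqrt d$, the left side is at most $\|\mathbb E[T\mid\mathcal F_{\ell+1}]\|_2^2\lesssim d^{-0.49}$, by Lemmas 1 and 2.

If $n_\ell<\sqrt d$, put $U=\mathbb E[T\mid C_j,C_{j'}]$. The left side of (15) is at most $\mathbb E\operatorname{Var}(U\mid C_j)$. We split this variance according to $x_{j'}$.

- Given $C_j$ and $x_{j'}$, the branch reads column $j'$ only on $B_\ell$. Inequality (9) applies in every earlier round that does not contain $j$. Lemma 3, applied over observations, bounds the conditional variance by $(5/6)^{\ell-1}$. This is $O(d^{-1/8})$, since $2^\ell\gtrsim\sqrt d$.
- Flipping $x_{j'}$ changes the law of $(\xi_i)_{i\in B_\ell}$ by $O(\sqrt{|B_\ell|/d})$ in total variation, by Pinsker's inequality. The contribution of $x_{j'}$ is therefore $O(\mathbb E|B_\ell|/d)=O(d^{-1/2})$.

This proves (15). Now apply Lemma 3 over columns, using $\mathbb P[A\subseteq J]\le(r/d)^{|A|}$:
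$$
\sum_{|A|\ge2}\|\tilde F_A\|_2^2\lesssim(r/d)^2r^2d^{-1/8}+(r/d)^3=o\big((\log n/d)^2\big).
$$

**Step 4: the first-order terms.** Each position of $J$ equals $j$ with probability $1/d$. Sampling the other parameters with replacement changes their law by $O(r^2/d)$ in total variation. Thus
$$
\tilde F_{\{j\}}=\frac1d\sum_{\ell,k}h^{(j)}_{\ell,k}+O(r^3/d^2).
$$
By Lemma 4, $\|\tilde F_{\{j\}}-vw_j\hat\theta_jx_j/d\|_2=o(d^{-3/2}\log n)$ uniformly in $j$. These differences are independent and centered, so their sum has norm $o(\log n/d)$. Since $\mathbb E\tilde F=0$, the theorem follows. ∎

## Appendix C. Proofs for Section 3

For an independent test pair $(X,Y)$, the variables $\hat\theta_jX_jY$ are independent across $j$. They have means $\theta_j^2$, variances $\theta_j^2+1/n+O(d^{-2})$, and fourth moments $O(d^{-2})$. The normalized weights $\tilde w_j\triangleq w_j/\log_2n$ are bounded, and $v\ge1/2$ for admissible parameters. Theorem 1 and Lyapunov's central limit theorem therefore give
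$$
\mathbb ER(\hat f^{\mathsf{RF}})=\Phi\Bigg(-\frac{\sum_j\tilde w_j\theta_j^2}{\sqrt{\sum_j\tilde w_j^2(\theta_j^2+1/n)}}\Bigg)+o(1), \tag{16}
$$
provided that the denominator stays bounded away from zero. This holds in both applications below.

### C.1 Proofs for Section 3.1

*Proof of Theorem 2.* Under the hypotheses, $\tilde w_j\to\kappa_q$ uniformly in $j$. Formula (16) gives the first claim.

For the converse, let the variables $\sqrt d\,\theta_j$ be i.i.d. with a symmetric, smooth density supported in $[-K,K]$, of variance $\tau^2$ and Fisher information $\mathcal J$. By smoothly truncating and rescaling a Gaussian density, we can make $\mathcal J$ arbitrarily close to $\tau^{-2}$ when $K$ is large.

The posterior is a product law. Hence, given the training set, a test pair follows (1) with parameters $\tilde\theta_j\triangleq\mathbb E[\theta_j\mid\text{data}]$. No classifier has smaller conditional error than the Bayes error of this model, which is
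$$
\Phi\Big(-\big(\textstyle\sum_j\tilde\theta_j^2\big)^{1/2}\Big)+o(1).
$$
The approximation is uniform. It follows from Berry–Esseen when the sum is bounded below, and from Pinsker's inequality when the sum tends to zero.

The van Trees inequality [GL95] says that the Bayes mean squared error is at least the reciprocal of the sum of the prior Fisher information and the expected Fisher information of the data. For $\sqrt d\,\theta_j$, the latter is at most $n/(d-K^2)$. Therefore
$$
\mathbb E\sum_j\tilde\theta_j^2\le\tau^2-\frac1{\mathcal J+\lambda}+o(1).
$$
The summands are independent and at most $K^2/d$, so the sum concentrates. As $\mathcal J\to\tau^{-2}$, the bound tends to $\lambda\tau^4/(1+\lambda\tau^2)$. For large $K$, the average error is thus at least $\mathcal R(\lambda)-\epsilon-o(1)$.

Finally, $|\sum_j\theta_j^2-\tau^2|\le d^{-1/4}$ with prior probability tending to one. For each $d$, some parameter in this event has error at least the same bound, up to $o(1)$. These parameters satisfy (2). ∎

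*Proof of Theorem 3.* We may assume that no path queries a coordinate twice. Let $P_\pm$ be the law of the leaf given $Y=\pm1$, and let $\bar D$ be its expected depth under $P_+$.

Since $|\theta_j|\le1/2$, each query has conditional entropy at least $1/2$. The chain rule gives $\bar D\le2\log\mathcal L$. A query of coordinate $j$ contributes $2\theta_j\operatorname{arctanh}\theta_j\le3K^2/d$ to the relative entropy. Hence
$$
D_{\mathrm{KL}}(P_+\|P_-)\le6K^2(\log\mathcal L)/d.
$$
The claim follows from $R(f)\ge(1-\mathrm{TV}(P_+,P_-))/2$ and Pinsker's inequality. ∎

### C.2 Proof for Section 3.2

*Proof of Theorem 4.* Here $d/n\to0$. Put $\Lambda\triangleq\kappa_q/\alpha+(1-1/\alpha)Q$. By (4), the ratio in (16) converges to
$$
\frac{\mathbb E[\Theta^2\Lambda]}{\sqrt{\mathbb E[\Theta^2\Lambda^2]}}.
$$
Under the law reweighted by $\Theta^2/\tau^2$, the variable $\Lambda$ has mean $\kappa_q/\alpha+(1-1/\alpha)a_q>0$ and standard deviation $(1-1/\alpha)\rho_q$. The ratio therefore equals $\tau/\sqrt{1+\Delta^2}$.

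If $q=1$, then $Q=1$ and $\Delta=0$. If $q\ge2$, then $Q$ is not constant, because $H(\Theta)$ is uniform on $[0,1]$. Since $\Theta>0$ almost surely, $\rho_q>0$. Thus $\Delta$ is positive and strictly increasing in $\alpha$.

Finally, $\mathbb EQ=1$ gives $a_q\le K^2/\tau^2$, and $\kappa_q=O(\log q)$ as $q\to\infty$. Restricting the expectation to $H(\Theta)\ge1/2$ gives $\mathbb E[\Theta^2Q^2]\ge c_Hq$ for a constant $c_H>0$. Hence $\Delta\to\infty$ as $q\to\infty$, and the limiting error tends to $1/2$. ∎
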